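# When Symmetry Gives Short Unsolvability Certificates: A Dichotomy for Closed Timed Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when interchangeable objects make the unsolvability of a timed system cheap to certify. The systems consist of a controller and $N$ copies of an object. The timing of an object is given by a *protocol*: a timed automaton with any number of clocks, no silent transitions and a shift-invariant language. The controller and the objects' additional untimed state form the *context*. If the protocol's language is described by upper bounds on elapsed time alone, or by lower bounds alone, then in every fixed context unsolvability has certificates of polynomially many zones, up to renaming of objects. For every other closed protocol, some context needs $2^{\Omega(N)}$ zones, even with renaming and LU-simulation, and some context has no polynomial certificates in any format unless $\mathrm{NEXP}=\mathrm{coNEXP}$. The positive side gives polynomial certificates for a class of temporal planning domains with unary predicates, and for MatchCellar with any fixed durations.

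## 1 Introduction

A planner's claim that a problem has no solution is easier to trust if it comes with a certificate that an independent program can check [9]. Wang and Abdulaziz [18] provide such certificates for temporal planning [11]. They encode a ground problem as a network of timed automata. A model checker lists zones covering the reachable configurations, and the verified checker of Wimmer and von Mutius [19] confirms the list.

The size of this list limits the approach. In their MatchCellar benchmark, $f$ fuses must be mended by the light of $m$ matches, and there is no plan if $2m<f$. Yet the pipeline certifies only three of nine instances, one with a certificate of 835 MB. The authors point to the symmetry between objects, which none of the tools they tested exploits.

Without time, symmetry among objects with finite local state has a simple effect: it suffices to count the objects in each state, which leaves polynomially many configurations [13]. In dense time the order of the clocks' fractional parts survives any renaming. Exponentially many configurations can then remain, even with one clock per object. We ask when a certificate has to record this order.

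The answer depends on the direction of the objects' timing constraints. A match only imposes deadlines on its user, and for such objects the order can be forgotten. The same holds for objects that only impose waiting times. Under a closedness assumption, objects of every other kind can be used to store a word in this order.

Our contributions, for protocols without silent transitions and with shift-invariant languages, are:

- **(Contribution i)** an encoding whose size is polynomial in the number of objects, and which is sound for all protocols (Section 3);
- **(Contribution ii)** a proof that it is complete for *one-sided* protocols, with consequences for temporal planning and for safety with arbitrarily many objects (Section 4);
- **(Contribution iii)** for *every* closed protocol that is not one-sided, an unconditional exponential lower bound for zone certificates with symmetry and LU-simulation, and a conditional superpolynomial one for arbitrary certificates (Section 5); and
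- **(Contribution iv)** a polynomial-space test of which case applies to a deterministic closed protocol (Appendix B).

## 2 Background and Definitions

**Timed Automata.** We use nondeterministic timed automata over finite words [4]. They have final locations, clock resets, and guards that are conjunctions of constraints $x\bowtie k$. They have no location invariants. A *timed word* is a sequence $(a_1,t_1)\dots(a_n,t_n)$ with real times $0\le t_1\le\dots\le t_n$. Its *instants* are its distinct times. Its *pattern* is its sequence of letters, together with their grouping into instants.

**Definition 1 (Protocol).** A *protocol* is a timed automaton $P$ over an alphabet $\Sigma$, with integer constants and no silent transitions, such that adding a constant to all times does not affect membership in its language $\mathcal L$. It is *closed* if, for each pattern, the words of $\mathcal L$ form a closed subset of the timed words with that pattern.

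A protocol is closed if its only strict guards have the form $x>0$. This covers the duration constraints of PDDL and the separation of interfering snap actions.

A *deformation* is an increasing bijection $\theta$ of $\mathbb R$ with $\theta(t+1)=\theta(t)+1$. It preserves all comparisons between time differences and integers [8]. A deformation that fixes $0$ therefore maps runs of $P$ to runs. By shift invariance, every deformation preserves membership in $\mathcal L$, provided times stay non-negative.

**Definition 2 (One-sided protocol).** Let $w$ and $w'$ have the same pattern, with times $t_i$ and $t_i'$. Then $w'$ is *tighter* than $w$, and $w$ is *looser* than $w'$, if for all $i<j$ and all integers $k$,
$$t_j-t_i\le k\ \Rightarrow\ t'_j-t'_i\le k\qquad\text{and}\qquad t_j-t_i<k\ \Rightarrow\ t'_j-t'_i<k .$$
A protocol is *shrinkable* if $\mathcal L$ is closed under taking tighter words, and *stretchable* if it is closed under taking looser words. It is *one-sided* if it is shrinkable or stretchable.

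This is a property of the language. The automaton may use guards of both directions.

**Definition 3 (Context and network).** A *context* consists of (i) a finite alphabet $\Gamma$ with a partial map $h:\Gamma\to\Sigma$; (ii) a *monitor*, which is a finite automaton over $\Gamma$; and (iii) a *controller*, which is a timed automaton over $\Gamma$ with rational constants, silent transitions, and integer variables with arithmetic conditions and updates.

An *instance* gives a number $N\ge1$ and initial values for the variables, which range over $[0,N]$. Its *network* has the controller and $N$ *objects*, each a copy of $P$ and of the monitor. Every controller transition with a letter $\gamma$ is taken together with exactly one object. That object's monitor reads $\gamma$, and its copy of $P$ reads $h(\gamma)$ if this is defined. The instance is *solvable* if some run ends with all components in final locations.

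We consider configurations at the start of a run and immediately after its discrete steps.

*Example 1.* In MatchCellar a match burns for 5 seconds, a mend takes 2 seconds, and there is one hand. Let $s$ and $e$ denote the start and end of a mend. The protocol of a match accepts the words in $(se)^*$ that span at most 5 seconds, so it is shrinkable. The controller emits each $e$ exactly 2 seconds after an $s$, and lets some time pass before the next $s$. The monitor identifies the first use of an object. Two variables count down the matches and the fuses, and $N=\max(m,f)$.

*Example 2.* The protocol that accepts $se$ when the two letters are between 1 and 2 seconds apart is closed and not one-sided.

**Certificates.** A *zone* is a conjunction of constraints $x\bowtie c$ and $x-y\bowtie c$ with rational $c$. A *symbolic state* consists of the discrete part of a configuration and a zone over all clocks of the network.

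**Definition 4 (Symmetric zone certificate).** A finite set of symbolic states is a *symmetric zone certificate* if (i) every reachable configuration belongs to one of them after a renaming of the objects; and (ii) no configuration in any of them can reach a final configuration.

Given bounds $L_x$ and $U_x$, which may depend on the discrete part, a valuation $v'$ *LU-simulates* $v$ if, for every clock $x$,
$$v'(x)<v(x)\Rightarrow v'(x)>L_x\qquad\text{and}\qquad v'(x)>v(x)\Rightarrow v(x)>U_x .$$
We allow any rational or infinite bounds for which this is a simulation [7,17]. A certificate *with LU-simulation* only has to contain, in (i), a configuration that simulates the renamed one.

Definition 4 does not require the certificate to be inductive or efficiently checkable, which strengthens the lower bound. The certificates we construct are efficiently checkable.

## 3 Encoding

Fix a protocol and a context. We rescale time so that all constants are integers, which preserves one-sidedness. Let $M\ge1$ bound all constants. Regions [4] are taken with respect to $M+1$.

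**Definition 5 (Prepared controller).** We add two clocks to the controller. The clock $g$ is reset by a silent loop, the *tick*, which is available at every location when $g=1$. All other transitions require $g<1$. The clock $z$ is reset by every transition.

Every run of the original network becomes a run of the prepared one by inserting ticks, so solvability is unchanged.

The encoding remembers how each object's clocks relate to the controller's. It does not compare the clocks of different objects.

**Definition 6 (Census).** A *type* consists of a location of $P$, a monitor state, and a region over the clocks of the controller and of one object. A *census* consists of a controller location, values of the variables, a region $r$ over the controller's clocks, and a multiset of $N$ types whose regions restrict to $r$. It is *final* if all its locations and monitor states are final.

**Definition 7 (Census graph).** A *move* from a census is a controller transition $e$, enabled by the location and the variables, together with a time successor $r'$ of $r$ that satisfies the guard of $e$.

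A type $\tau'$ is a *passive successor* of $\tau$ if some valuation in $\tau$ can be delayed until the controller's clocks lie in $r'$, after which the resets of $e$ lead to $\tau'$. *Active successors* are defined in the same way, except that the object also reads the letter of $e$.

The move leads to every census obtained by applying $e$ to the controller and replacing each of the $N$ types by a successor. Exactly one successor is active if $e$ has a letter, and none otherwise.

**Lemma 1.** *The census graph has size $N^{O(1)}$ and can be constructed in time $N^{O(1)}$. If no final census is reachable, then the reachable censuses form a symmetric zone certificate, which can be checked in time $N^{O(1)}$.*

*Proof.* There are constantly many types and variables, so there are polynomially many censuses. An edge is witnessed by a matrix of constant dimension, with entries in $[0,N]$, that says how many objects pass from each type to each other type. All such matrices can be enumerated. The checker verifies that the given list contains the initial census, contains no final census, and is closed under edges.

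Every configuration of the prepared network has a census, and every step induces an edge. Hence the listed censuses cover all reachable configurations, and no configuration they cover can reach a final one.

Assign the types of a census to the objects in any order. The conjunction of their regions is a zone, and so is its projection that removes $g$ and $z$. The projected symbolic states satisfy Definition 4, because ticks can be inserted into any run of the original network. ∎

Lemma 1 holds for every protocol, so the checker does not have to trust one-sidedness.

## 4 Correctness

A path in the census graph may be spurious, because different objects may use different delays for the same move. We show that among the timings of a sequence of moves there is always a tightest one, and dually a loosest one.

A *timing* of moves $(e_1,r_1),\dots,(e_n,r_n)$ is a sequence $T=(t_0=0,t_1,\dots,t_n)$ of times at which the prepared controller can take $e_1,\dots,e_n$, with its clocks in $r_j$ when it takes $e_j$.

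**Lemma 2.** *If a sequence of moves has a timing, then the controller can take its transitions at times $T^*$ that are tighter than every timing. It can also take them at times that are looser than every timing.*

*Proof.* Write $t_j=k_j+\varphi_j$, where $k_j$ is an integer and $\varphi_j\in[0,1)$ is the *phase* of step $j$. The integer $k_j$ counts the ticks up to step $j$, so it is the same in all timings.

Say that step $p<j$ is *visible at* $j$ if some clock was last reset at $p$ and has value at most $M+1$ at $j$. Step $0$ counts as resetting all clocks. The following facts hold.

1. The moves determine which steps are visible at $j$. For each such $p$ they also determine the sign of $\varphi_j-\varphi_p$, because $r_j$ determines the floor and ceiling of $t_j-t_p$.
2. If $p$ is visible at $j$ and $p<i<j$, then $p$ is visible at $i$.
3. Step $j-1$ is visible at $j$, through $z$. So is a step of phase $0$, through $g$.

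By 1 and 2, the phases of $j$ and of the steps visible at $j$ are ordered in the same way in all timings.

We choose phases $\varphi_j^*$ one at a time so that they reproduce these orders, starting with $\varphi^*_0=0$. For $j\ge 1$, let $p$ be a step visible at $j$ whose phase is greatest subject to $\varphi_p\le\varphi_j$. If $\varphi_j=\varphi_p$, put $\varphi^*_j=\varphi^*_p$. Otherwise choose $\varphi_j^*$ above $\varphi_p^*$, but below $1$ and below every previously chosen phase that exceeds $\varphi^*_p$. Put $t_j^*=k_j+\varphi_j^*$.

By 3, $T^*$ is non-decreasing and has the same simultaneous steps as every timing. It also satisfies the guards. A clock whose value in a timing is at most $M+1$ has the same floor and ceiling under $T^*$. A clock whose value exceeds $M+1$ was reset at least $M+1$ ticks ago, so it exceeds $M$ under $T^*$.

We claim that, for every timing and all $i<j$,
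$$\varphi_j^*\ge\varphi_i^*\quad\Longrightarrow\quad \operatorname{sign}(\varphi_j-\varphi_i)=\operatorname{sign}(\varphi^*_j-\varphi^*_i). \tag{1}$$
We use induction on $j$. Let $p$ be the step used to place $j$. The choice of $\varphi_j^*$ gives $\varphi^*_j\ge\varphi^*_p\ge\varphi^*_i$. The timing agrees with $T^*$ on the pair $j,p$ by construction. It agrees on the pair $p,i$ by induction if $i<p$, trivially if $i=p$, and by 2 if $i>p$. Both differences are non-negative, so (1) follows.

By (1), $\varphi_j\le\varphi_i$ implies $\varphi^*_j\le\varphi^*_i$, and $\varphi_j<\varphi_i$ implies $\varphi^*_j<\varphi^*_i$. The integers $k_j$ are shared, so $T^*$ is tighter than the timing.

For the second statement, take a visible $p$ of least phase subject to $\varphi_p\ge\varphi_j$, and place $j$ at or immediately below $\varphi^*_p$. If there is no such $p$, place it below $1$ and above all previous phases. The same induction proves (1) with the premise $\varphi^*_j\le\varphi^*_i$. ∎

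**Theorem 1.** *Fix a one-sided protocol and any context. An instance is solvable if and only if a final census is reachable. Hence every unsolvable instance with $N$ objects has a symmetric zone certificate with $N^{O(1)}$ symbolic states, which can be found and checked in time $N^{O(1)}$.*

*Proof.* By Lemma 1, it remains to turn a path to a final census into a run. Following the successors along the path gives $N$ sequences of types, and assigns each emitted letter to one of them. Each sequence is a path in the region graph of the controller and one object, in which the controller emits the other objects' letters on its own.

Region equivalence is a time-abstract bisimulation [4]. For each object $o$ there is therefore a timing $T_o$ of the moves under which $P$ and the monitor accept the letters assigned to $o$.

Suppose that $P$ is shrinkable, and run the controller at the times $T^*$ of Lemma 2. The word of each object $o$ is tighter than its word under $T_o$, so $P$ accepts it. Monitors and variables do not depend on the times. The accepting runs of the components thus combine into a run of the network. If $P$ is stretchable, use the looser times. ∎

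**Temporal Planning.** We use the semantics of [18], with $0$-separation and no self-overlap. An action schema is *soft* if it has exactly one parameter and its lower duration bound is $0$. Otherwise it is *rigid*.

**Corollary 1.** *Fix a domain without object constants, in which predicates have at most one argument, fluents are integers without arguments, and duration bounds are rational constants. Suppose that, for some constant $c$, no valid plan has more than $c$ rigid actions in progress at once. Then unsolvable instances with at most $N$ objects, whose fluents are confined to $[0,N]$, have certificates that can be found and checked in time $N^{O(1)}$.*

The proof is in Appendix A. To apply it to MatchCellar with any fixed durations, lower the minimum burning time to $0$. This preserves solvability: the end of that action only deletes an atom needed by invariants, so a valid plan stays valid if each match burns for its full time. The only rigid action is then mending, and the single hand gives $c=1$. Without renaming, exponentially many symbolic states are needed, since any subset of the matches can be burnt.

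For safety questions, one certificate covers all numbers of objects.

**Corollary 2.** *Given a one-sided protocol and a context without variables, in which all locations of the protocol and all monitor states are final, it is decidable whether the instance is unsolvable for every $N$.*

*Proof.* Order censuses with the same controller part by multiset inclusion. This is a well-quasi-order, and the final censuses form an upward-closed set. Every type has a passive successor under every move, so a larger census can match the edges of a smaller one.

The edge relation is definable in Presburger arithmetic. We can therefore compute the minimal predecessors of an upward-closed set. The backward algorithm for well-structured systems [10] then computes the finitely many minimal censuses that can reach a final one. By Theorem 1, it suffices to check that none lies below an initial census. ∎

For unrestricted timed networks, safety is undecidable with two clocks per process [1].

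## 5 Lower Bounds

We extract two local timing constraints of opposite directions from an arbitrary closed protocol that is not one-sided. Together they let a controller transmit a word without errors.

### 5.1 Gadgets

For an integer $k$, *window* $k$ is the interval $(k,k+\frac12)$.

**Definition 8 (Gadget).** A *gadget* is a pattern in which each instant is either *fixed* at a rational time with fractional part in $(\frac12,1)$, or *free* in a prescribed window. There are at least two free instants, all in different windows. The first is the *send*, the last is the *receive*, and the distance between their windows is the *lag*.

A *realisation* gives each free instant a phase in $(0,\frac12)$. A gadget is *delaying* if some realisation is in $\mathcal L$, and in every such realisation the receive phase is at least the send phase. It is *early* if the same holds with "at most".

**Lemma 3.** *A closed protocol that is not shrinkable has a delaying gadget. One that is not stretchable has an early gadget.*

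*Proof.* A *class* of a word is a maximal set of instants that are congruent modulo $1$. A word is *generic* if all its classes are singletons.

Let $X$ be a class of $w$ with at least two instants. Some deformation moves $X$ to phase $\frac14$, and all other instants to rational times with phases in $(\frac12,1)$. Freeing the instants of $X$ gives a gadget $G(w,X)$. Up to deformation, its realisations are the words obtained from $w$ by arbitrarily small changes to the instants of $X$.

Suppose that for some $w\in\mathcal L$ and some $X$, all free phases are equal in every accepted realisation of $G(w,X)$. Then this gadget is both delaying and early, and we are done. Otherwise we can split the classes of an accepted word repeatedly while staying in $\mathcal L$. Every word of $\mathcal L$ is then a limit of generic words of $\mathcal L$.

Now let $w\in\mathcal L$, and let $w'\notin\mathcal L$ be tighter than $w$. Choose a generic $v\in\mathcal L$ so close to $w$ that the ceiling of no time difference decreases. For small $\eta>0$, multiplying the times of $w'$ by $1-\eta$ gives a generic word $v'$ whose differences have the same ceilings as in $w'$. By closedness, $v'\notin\mathcal L$. The ceiling of each difference in $v'$ is at most its ceiling in $v$.

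For a fixed pattern, the generic words form open cells bounded by the hyperplanes $t_j-t_i=k$. Membership in $\mathcal L$ is constant on each cell. Perturb $v$ and $v'$ within their cells so that the segment between them meets one hyperplane at a time. At each crossing, one difference decreases through a positive integer.

At some crossing point $u$, the segment passes from a cell inside $\mathcal L$ to a cell outside it. The word $u$ has exactly one class $X$ of size two. In $G(u,X)$, the realisations with the receive phase above the send phase are accepted, and those with it below are rejected. This gadget is delaying.

For the second statement, use floors and the factor $1+\eta$. The differences then increase at the crossings. ∎

### 5.2 Transmitting a Word

Fix a delaying gadget $D$ with lag $a$ and an early gadget $E$ with lag $b$. A controller variable holds a number $n$.

**Batches.** A *batch* consists of $n$ copies of one gadget, all shifted by the same integer. Its *label* is the kind of gadget together with the shift modulo $B$. Here $B$ is a constant exceeding $ab$, and so large that batches with equal labels do not overlap in time.

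A letter of $\Gamma$ gives a label and a position in the gadget, and $h$ returns the letter at that position. The letters of the send and receive of $D$ also carry a *symbol* from a finite set. The monitor records the label and its progress. It accepts exactly the complete sequences of one label whose symbols agree.

For each instant of the gadget, the controller emits $n$ copies of that instant's group of letters. Each copy is emitted contiguously and at a single time, which is the fixed time or any time in the prescribed window. Constantly many batches will be in progress at once, so constantly many variables suffice to count the copies.

In a successful run, each object executes a realisation within a single batch. To see this, consider the batches of one label in order. Exactly $n$ objects begin in the first. Only they can read its $n$ last letters, so they all finish in it, and we continue by induction. Similarly, the object that reads the first letter of a copy is the only one in the middle of that group, so it reads the whole copy.

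**Transmissions.** A *transmission* from window $k$ to window $k+ab$ uses $b$ batches of $D$, sending in windows $k,k+a,\dots$, and $a$ batches of $E$, sending in windows $k,k+b,\dots$. In each intermediate window, the controller pairs every receive with a simultaneous send of the next batch of the same kind, carrying the same symbol.

This links $(a+b)n$ objects into $n$ $D$-chains and $n$ $E$-chains, with two properties.

- **(T1)** Along a $D$-chain the symbol is preserved and the phase does not decrease. Along an $E$-chain the phase does not increase.
- **(T2)** For any initial send phases, there is an execution in which each chain's free phases stay arbitrarily close to its initial phase.

For (T2), fix an accepting run of $P$ on a realisation for each batch. A deformation that is the identity outside the windows can move the send phase to any given value, and bring all other free phases arbitrarily close to it.

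The controller emits the $2n$ initial sends at distinct times, and likewise the $2n$ final receives. In order of time these form the *sent* and *received sequences*, over the letters $E$ and $D_\sigma$. A sequence $ED_{\sigma_1}ED_{\sigma_2}\dots ED_{\sigma_n}$ is *alternating* and *spells* $\sigma_1\dots\sigma_n$.

**Lemma 4.** *Suppose that the sent sequence is alternating. Then no prefix of the received sequence has more $D$s than $E$s. If the received sequence is alternating, it spells the same word.*

*Proof.* Count events up to any given phase. By (T1) and alternation,
$$\#D\text{ received}\ \le\ \#D\text{ sent}\ \le\ \#E\text{ sent}\ \le\ \#E\text{ received}.$$

For the second claim, let $e_j,d_j$ be the $j$-th send phases of each kind, and $e_j',d_j'$ the $j$-th receive phases. For $j<n$ we have $d_j'<e'_{j+1}\le e_{j+1}<d_{j+1}$. By (T1), the first $j$ $D$-chains received are therefore the first $j$ sent. This holds for all $j$, so the symbols arrive in order. ∎

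### 5.3 Size of Certificates

**Theorem 2.** *Let $P$ be a closed protocol that is not one-sided.*

1. *There are a context, a constant $\kappa$ and, for each $n\ge1$, an unsolvable instance with $N=\kappa n$ objects, such that every symmetric zone certificate for it has at least $2^{n-1}$ symbolic states. This also holds with LU-simulation.*
2. *There is a context in which solvability is NEXP-hard when instances are written in binary. Unless $\mathrm{NEXP}=\mathrm{coNEXP}$, no sound polynomial-time checker has certificates of size $N^{O(1)}$ for all its unsolvable instances.*

*Proof of 1.* A *codeword* is a word $\sigma\in\{0,1\}^n$ for which $\sum_j j\sigma_j$ is even. There are $2^{n-1}$ codewords. Exchanging two adjacent different bits turns a codeword into a non-codeword.

Call a sequence *bad* if it has a prefix with more $D$s than $E$s, or if it is alternating and spells a non-codeword. The controller performs one transmission, so $\kappa=a+b$. It sends an alternating sequence spelling any codeword, and accepts exactly when the transmission is complete and the received sequence is bad. By Lemma 4, the instance is unsolvable. At the right end of the sending window, the controller takes a silent step that resets all its clocks. We call this the *checkpoint*.

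Fix a certificate. Let $q$ be an even common denominator of its constants, the finite LU-bounds and the gadgets' fixed times. For each codeword, choose a reachable checkpoint configuration in which that word has been sent with phases in $(0,1/q)$, and all objects follow the runs fixed for (T2). The *senders* are the $2n$ objects of the two initial batches. A *rearrangement* of such a configuration gives the senders any other distinct phases in $(0,1/q)$, and adjusts their clocks accordingly. It need not be reachable.

Suppose that two codewords are covered by the same symbolic state, with zone $Z$. Rename their configurations so that they have the same discrete part.

*The zone induces a partial order.* Before the checkpoint, a sender has had exactly one free instant, and the other objects have had none. Each clock value is thus a multiple of $1/q$, or such a multiple minus the phase of its object. The multiple, and which case applies, are determined by the monitor state. Hence the two configurations are rearrangements of each other.

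On their rearrangements, each constraint of $Z$ is either constant or requires one sender's phase to be below another's. The rearrangements covered by the symbolic state are therefore those whose order of senders is a linear extension of some partial order $\prec$.

The same holds with LU-simulation. The truth values of $v(x)\le L_x$ and $v(x)\le U_x$ are the same in all rearrangements $v$. Given these values, simulation by $v'$ is a conjunction of constraints $v'(x)\ge v(x)$, $v'(x)>L_x$ and $v'(x)\le v(x)$. Adding $v'\in Z$ and eliminating $v'$ yields a zone with constants in $\frac1q\mathbb Z$.

*No linear extension is bad.* By (T2), every rearrangement can be continued so that the received sequence lists the senders' kinds and symbols in the order of their phases. If a linear extension of $\prec$ were bad, a covered configuration would reach a final one. This contradicts Definition 4(ii).

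*Some linear extension is bad.* For a set $I$ of senders, let $\delta(I)$ be its number of $D$s minus its number of $E$s. Every down-set of $\prec$ is a prefix of a linear extension, so it has $\delta\le0$. Call a down-set *balanced* if $\delta=0$. Since
$$\delta(I\cap J)+\delta(I\cup J)=\delta(I)+\delta(J),$$
the intersection of two balanced down-sets is balanced.

The two codewords give alternating linear extensions $\pi$ and $\pi'$. View each as a sequence of $n$ pairs $ED$, and let $I_j$ and $I_j'$ consist of their first $j$ pairs. Let $j$ be the first position at which the pairs differ, and let $Q$ be the $j$-th pair of $\pi'$.

For $i\ge j-1$, the set $I'_j\cap I_i=I_{j-1}\cup(Q\cap I_i)$ is balanced. So $I_i$ contains both elements of $Q$ or neither. Thus $Q$ is also a pair of $\pi$, at a position after $j$. Since $I_{j-1}\cup Q$ is a down-set, we can move $Q$ forward to position $j$ by exchanging adjacent pairs. Each intermediate order is an alternating linear extension.

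Repeating this transforms $\pi$ into $\pi'$. They spell different words, so some exchange involves different bits. One of the two orders at that exchange spells a non-codeword and is bad. This contradiction shows that distinct codewords need distinct symbolic states. ∎

*Proof of 2.* There is a nondeterministic one-tape machine $W$ for which the following problem is NEXP-hard: given $n$ in binary, does $W$ accept within $n^2$ steps when started on $n$ blank cells between end markers? To obtain it, use padding to choose a NEXP-complete language accepted in $2^{|y|}$ steps on input $y$. The machine $W$ writes its tape length in binary as $1y$, in $O(n\log n)$ steps, and then runs that acceptor on $y$.

Represent a configuration of $W$ as a word of length $n$, and let accepting configurations repeat. The controller performs $n^2$ transmissions, each starting in the window in which the previous one ends. It requires all sent and received sequences to be alternating, and begins by sending the initial configuration. Between transmissions it pairs each receive with a simultaneous send of the same kind. Its finite control checks that the word sent is a successor of the word received. It accepts if the last word received has an accepting successor.

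By Lemma 4 and (T2), the instance with $N=(a+b)n^3$ is solvable exactly when $W$ accepts. Certificates of size $N^{O(1)}$ would place the complement of this problem in NEXP, and so give $\mathrm{NEXP}=\mathrm{coNEXP}$. ∎

*Remark.* Closedness cannot be omitted from Theorem 2. The protocol that accepts $se$ at any distance other than $1$ is not one-sided. However, by (1), a difference is an integer under $T^*$ only if it is the same integer in every timing. The proof of Theorem 1 therefore applies to this protocol.

## 6 Discussion

By Theorems 1 and 2, a closed protocol has polynomial symmetric zone certificates in every context if and only if it is one-sided. This equivalence uses no complexity assumption. It supports the diagnosis of MatchCellar in [18]. It also shows that symmetry and LU-simulation, the two improvements suggested by those experiments, do not suffice for objects as simple as Example 2.

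Hendriks et al. [15] added symmetry reduction to UPPAAL by choosing representatives of symmetric zones. Our bounds concern all certificates, whichever search produces them. Counting identical processes is classical [13], and has been used in planning by Fuentetaja and de la Rosa [12]. Relating each process only to a shared component is in the spirit of view abstraction [2]. The new ingredient on the positive side is Lemma 2, which makes this abstraction exact in dense time.

Abdulla and Jonsson [3] introduced timed networks and decided safety with one clock per process. Corollary 2 restricts the direction of the constraints instead of the number of clocks. Other decidable classes use discrete time [5] or disjunctive communication [6]. If no component has a strict guard, integer times suffice after rescaling [16], and counting is polynomial for every protocol. The controllers of Section 5 need distinct events to be strictly ordered, as $0$-separation requires of interfering snap actions.

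Storing a word in fractional parts goes back to Alur and Dill [4], and the power of unboundedly many overlapping actions in dense time is shown by Gigante et al. [14]. Lemma 3 shows that such storage can be recovered from any closed protocol that is not one-sided, with or without exact durations. The intersection argument in Theorem 2 is the usual uncrossing of tight sets.

Our proofs have not been formalised, and the encoding has not been implemented. The degree of its polynomial depends on the number of types and can be large. The checker of [19] would need an additional rule for censuses, justified by Lemma 1. It remains open to classify protocols that are not closed.

## A Proof of Corollary 1

We give a shrinkable protocol and a context, both depending only on the domain, whose successful runs correspond to valid plans. Rescale time so that all duration bounds are integers.

**Components.** The protocol reads the starts and ends of one object's soft actions. For each soft schema it keeps a running flag and a clock, which is reset at the start and compared with the upper bound at the end. It accepts when nothing is running. Its language is shift-invariant and shrinkable.

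The controller stores the atoms without arguments, the fluents, and the number of running instances of each soft schema. It also has $c$ *slots*, each holding a rigid schema and a clock. A monitor stores its object's PDDL type, current atoms, goal atoms and running soft actions. It also stores the argument positions that its object occupies in the slots.

There are finitely many combinations of a PDDL type, initial atoms and goal atoms. The initial variable values say how many objects have each combination. The controller first distributes these to the monitors, and declares any remaining objects unused.

**Happenings.** The controller announces the snap actions of a happening one after another, without delay. A soft snap action is a single letter. A rigid one uses a slot and has one letter per argument position. At its start, any objects of the right types may read these letters. At its end, only the occupants may do so, and the controller checks the duration on the slot's clock. A slot is released after the happening in which its action ends.

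The controller then sends a commit letter to every object. It counts these letters up to $N$, and an alternating bit prevents an object from reading two of them. Effects are applied at the commit, and a positive delay precedes the next happening.

**Validity.** Every atom or fluent is owned by the controller or by one monitor, and its owner is told of every snap action that mentions it. Conditions are conjunctions, and two snap actions interfere exactly when they do so on some atom or fluent. The owners can therefore check all preconditions, interference constraints, invariants of continuing actions, and the goal. For interference, the controller only needs to count the occurrences of each soft snap action up to two.

Monitors prevent self-overlap of soft actions. They enforce a strict lower bound of $0$ by requiring a commit between start and end. When a rigid action starts, the controller names an argument position for each other occupied slot with the same schema. The monitor reading that position confirms that its object does not occupy it in the other slot. This is possible exactly when the two ground actions differ. Finally, acceptance requires that no action is running.

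A successful run thus spells a valid plan. Conversely, every valid plan gives a successful run, because $c$ slots suffice and the fluents stay in range. Theorem 1 completes the proof. ∎

## B Deciding One-Sidedness

**Proposition 1.** *Whether a deterministic closed protocol is one-sided can be decided in polynomial space.*

*Proof.* We treat shrinkability, as stretchability is dual. Let $M$ be the largest constant. The *lower reading* of a word runs $P$ while treating each integer clock value $k\in[1,M]$ as slightly less than $k$. The *upper reading* treats it as slightly more. We claim that $P$ is not shrinkable if and only if one of the following holds.

- (a) Some word of $\mathcal L$ is rejected by the lower reading.
- (b) Some word is accepted by the upper reading and rejected by the lower one, and in these two runs integer values in $[1,M]$ occur only at one marked instant.

The lower reading is the run on the word with its times multiplied by $1-\eta$, for small $\eta$. That word is tighter, so (a) refutes shrinkability. In (b), the two readings are the runs on the words obtained by moving the marked instant and everything after it slightly later or slightly earlier. The earlier version is tighter, so (b) also refutes shrinkability.

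Conversely, let $w\in\mathcal L$, let $w'\notin\mathcal L$ be tighter, and suppose that (a) fails. Multiplying the times of $w$ by $1-\eta$ gives a generic word of $\mathcal L$, which can serve as $v$ in the proof of Lemma 3. Shift the resulting crossing word $u$ so that none of its times is an integer, and mark the later instant of its two-element class. This word witnesses (b).

Since $P$ is deterministic, each reading is a single run. Both conditions are therefore reachability questions in the region graph of two copies of $P$, with one extra clock to delimit instants. This graph can be explored in polynomial space. ∎
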